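\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}

\newcommand{\Pro}{\mathbb P}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\ths}{\theta^*}
\newcommand{\thsT}{\theta^{*\top}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\mG}{\mathcal{G}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Oracle inequalities for ranking with a remainder of order $n^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pairwise ranking of $n$ objects with $m$ predictors under the $0-1$ loss, with no model for the real-valued labels and no margin condition. A sequence of Lasso problems for $U$-processes gives, in polynomial time, a rule whose risk is at most a constant times the risk of an $s$-sparse linear oracle plus a remainder. For bounded predictors the remainder is $s\log m/n^2$, which is optimal, in place of the usual $s\log m/n$. The leading constant can be brought arbitrarily close to one at a polynomial cost in $s$. We also find the minimax excess risk up to logarithms: if the oracle has risk $\nu$, then $n$ ranked objects are worth $\min(n^2,n/\nu)$ independent comparisons. The main tool is a contraction argument for Rademacher chaos on sparse graphs.
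\end{abstract}

\section{Introduction}
\label{intro}

A ranked sample of $n$ objects contains $n(n-1)/2$ comparisons. They are strongly dependent, and the existing risk bounds treat them as if there were only about $n$ of them. We know of no oracle inequality for ranking with a remainder below $1/n$. In this paper we show that the comparisons can be worth much more, up to as much as $n^2$ independent ones, and that an efficient procedure can exploit this without a model for the labels. We begin with the framework.

Let $Z=(X,Y)$ and $Z'=(X',Y')$ be independent random vectors with a common distribution $P$ on $\R^m\times\R$, where $m\ge2$. The coordinates of $X$ may be predictors or base functions evaluated at them. We write
$$W=X-X',\qquad S=\sign(Y-Y').$$
A ranking rule is a function $f(x,x')$ whose sign predicts $S$. Its risk is
\begin{equation}
\label{risk}
Q(f)=\tfrac12-\tfrac12\,\Ex\, S\sign f(X,X'),
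\end{equation}
the probability of incorrect ranking with a tie counted as half an error. Breaking ties between labels at random does not change \eqref{risk}, so we assume that $Y$ has no atoms. For a linear rule $\theta^\top(x-x')$ we write $Q(\theta)$, and $\Theta_s$ denotes the set of unit vectors with at most $s$ nonzero coordinates.

Given independent copies $Z_1,\ldots,Z_n$ of $Z$, the mean of a kernel $g(Z,Z')$ can be estimated by
\begin{equation}
\label{two}
U_n(g)=\frac1{n(n-1)}\sum_{i\ne j}g(Z_i,Z_j)
\qquad\text{or}\qquad
\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}g(Z_{2i-1},Z_{2i}).
\end{equation}
Let $Q_n$ be the first of these estimates of $Q$. Its minimizer over linear rules is the maximum rank correlation estimator \citep{han:87,sherman:93,fan:20}. Under noise conditions, empirical risk minimization has an excess risk of order up to $1/n$ \citep{clv:08,rej:12}. The function $Q_n$ is discontinuous, so in high dimensions one smooths it and studies a local optimum \citep{han:17}, or replaces the loss by a convex one.

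Our starting point is \citet{rej:15}, which takes the second route. Under a margin condition it proves an oracle inequality for the convex risk of the Lasso, with a remainder of order $s\log m/n$ at best. The proof compares the first average in \eqref{two} with the second. The concluding section of that paper considers using Hoeffding's decomposition instead. It points out that there is no contraction principle for the resulting Rademacher chaos, and it expects only a small gain.

For the risk \eqref{risk} itself, the strongest guarantees that we know without a model come from treating $n/2$ disjoint pairs $(W,S)$ as a classification sample. For log-concave predictors, polynomial-time algorithms then attain a constant multiple of the best linear risk \citep{abl:17,zheng:26}, also in the sparse case \citep{zhang:18}. For the uniform distribution on the sphere, \citet{daniely:15} obtained any constant greater than one. Every method of this kind has a remainder of order at least $s\log(m/s)/n$, see Theorem \ref{lower}.

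Our main result (Theorem \ref{main}) gives a polynomial-time estimator $\hth\in\Theta_s$. For bounded predictors, a fixed confidence level and arbitrary labels it satisfies
\begin{equation}
\label{informal}
Q(\hth)\le C\,Q(\ths)+C\,\frac{s\log m}{n^2},
\end{equation}
where $\ths\in\Theta_s$ is the oracle. The leading constant is one if the oracle orders the objects correctly outside an arbitrary event of small fixed probability. In general it can be made arbitrarily close to one (Theorem \ref{scheme}), but under a standard complexity assumption not equal to one (Theorem \ref{hard}). Theorems \ref{erm} and \ref{lower} show that when $Q(\ths)\le\nu$, the minimax excess risk is, up to logarithmic factors,
\begin{equation}
\label{rate}
\nu\sqrt{\frac sn}+\frac{\sqrt{\nu s}}{n}+\frac{s}{n^2}.
\end{equation}

Several ingredients are borrowed. Minimizing the hinge loss in shrinking bands comes from margin-based active learning \citep{bbz:07,abl:17}, and we use the sparse version of \citet{zhang:18}. The final polynomial step in Theorem \ref{scheme} follows \citet{kkms:08} and \citet{daniely:15}. The new observation is that an ordinary ranked sample supplies the queries that these methods need, because about $n^2\delta$ of its pairs have scores within $\delta$ of each other. To use these pairs we need a uniform bound for $U$-processes supported on them (Theorem \ref{uproc}). For a single kernel such bounds follow from \citet{glz:00}. We obtain uniformity by colouring the edges of a random graph. Colourings have been used before for dependent sums with a fixed dependency graph \citep{janson:04,uag:05}.

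Section \ref{AandM} contains the assumptions, the estimator and the theorems. We discuss the assumptions in Section \ref{discussion} and conclude in Section \ref{conclusions}. The proofs are in Appendices \ref{stochar}, \ref{detar} and \ref{lowar}.

\section{Assumptions and main results}
\label{AandM}

The oracle is any $\ths\in\Theta_s$ whose score $T=\thsT X$ satisfies the following two conditions with a constant $K\ge1$. Neither condition involves the labels.

{\bf Assumption 1.} For every unit vector $v$ and every interval $I$ of length $|I|$,
$$\Ex e^{|v^\top X|/K}\le K,\qquad \Ex\,\ind(T\in I)\,e^{|v^\top X|/K}\le K|I|.$$
In particular $T$ has a density bounded by $K$. The vector $X$ need not have a density.

{\bf Assumption 2.} For every unit vector $v$ orthogonal to $\ths$,
$$\Ex\,\Var(v^\top X\mid T)\ge 1/K.$$
This condition takes the place of the compatibility condition.

Let $b\ge1$ be an upper bound for $\Ex|X|_\infty$. It is a constant for bounded predictors, and by Assumption 1 one can always take $b=1+K\log(Km)$. The numbers $K$, $b$ and $s$ are treated as known. The letters $c,C$ denote positive constants that depend only on $K$, unless stated otherwise.

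The labels enter our bounds through one number. Let $\Err=\{S\,\thsT W<0\}$ be the event that the oracle errs. Let $\kappa\in(0,1)$ be a small constant, depending only on $K$, that is fixed in Appendix \ref{detar}.

\begin{definition}
The noise level $\Delta$ is the smallest nonnegative number such that
\begin{equation}
\label{noise}
\Pro\left(\Err,\ |T-T'|\le\delta\right)\le\kappa\delta\qquad\text{for all }\delta>\Delta .
\end{equation}
\end{definition}

This definition restricts nothing. The left-hand side of \eqref{noise} is at most $Q(\ths)$, so for every distribution of the labels
\begin{equation}
\label{DeltaQ}
\Delta\le Q(\ths)/\kappa .
\end{equation}
None of our estimators needs to know $\Delta$.

We now describe the first estimator. For $\theta\in\R^m$ and $\delta>0$ define the set of close pairs
$$B(\theta,\delta)=\left\{|\theta^\top W|\le M\delta,\ |W|_\infty\le M^2b\right\}.$$
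Fix $\beta\in(0,\frac12)$ and put $D=sb^2\log m$, $\delta_l=2^{-l}$ and $\theta_0=0$. The constants $M,\tau,C_1$ and the number $L$ are chosen in Appendix \ref{detar}. For $l=0,\ldots,L$ we perform two steps.

\begin{enumerate}
\item Take $n_l=\lceil C_1(D+\sqrt{D/\delta_l})\rceil$ unused observations and minimize the $U$-statistic with the kernel
\begin{equation}
\label{hinge}
\ind_{B(\theta_l,\delta_l)}\left(1-\frac{S\,\theta^\top W}{\tau\delta_l}\right)_+
\end{equation}
subject to $|\theta-\theta_l|_2\le\delta_l$ and $|\theta-\theta_l|_1\le\sqrt{2s}\,\delta_l$. This is a Lasso problem in constrained form. Keep the $s$ coordinates of the solution that are largest in absolute value, and normalize. This gives a nearest point of $\Theta_s$, which we call a candidate.
\item Compute $k_l=\lceil16\log((L-l+2)/\beta)\rceil$ candidates in this way. Among balls centred at candidates, find the smallest one that contains more than half of them. Let $\theta_{l+1}$ be its centre.
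\end{enumerate}
The estimator is $\hth=\theta_{L+1}$.

\begin{theorem}
\label{main}
Suppose that Assumptions 1 and 2 hold, $D=sb^2\log m$ and $n\ge CD\log^2(n/\beta)$. Then $\hth$ can be computed in time polynomial in $m$ and $n$, and with probability at least $1-\beta$
$$|\hth-\ths|_2\le5\Delta+C\,\frac{D\log^2(2/\beta)}{n^2},
\qquad
Q(\hth)\le Q(\ths)+C\Delta+C\,\frac{D\log^2(2/\beta)}{n^2}.$$
\end{theorem}

Together with \eqref{DeltaQ} this gives \eqref{informal}. The first inequality also yields model selection. If $\ths$ has $s$ nonzero coordinates, all exceeding its right-hand side in absolute value, then $\hth$ and $\ths$ have the same support.

One more Lasso problem, with monomials as base functions, reduces the constant in front of $\Delta$.

\begin{theorem}
\label{scheme}
Suppose that Assumptions 1 and 2 hold and let $\mu\in(0,1)$. There are constants $k,C$, depending only on $K$ and $\mu$, and a ranking rule $\hat f$, computable in time polynomial in $m^k$ and $n$, with the following property. If $D=(s\log(mn))^k$ and $n\ge CD$, then with probability at least $1-n^{-2}$
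$$Q(\hat f)\le Q(\ths)+\mu\Delta+C\,\frac{D}{n^2}.$$
\end{theorem}

Applying this with $\kappa\mu$ in place of $\mu$ gives the leading constant $1+\mu$. If computation is not an issue, the leading constant can tend to one with $n$. This is achieved by the sparse maximum rank correlation estimator.

\begin{theorem}
\label{erm}
Suppose that Assumptions 1 and 2 hold, $D=s\log^9(mn)$ and $n\ge CD$. With probability at least $1-n^{-2}$, every minimizer $\tth$ of $Q_n$ over $\Theta_s$ satisfies
$$Q(\tth)\le Q(\ths)+C\left(\Delta\sqrt{\frac Dn}+\frac{\sqrt{\Delta D}}{n}+\frac D{n^2}\right).$$
\end{theorem}

In classification with $N$ independent observations and oracle risk $\nu$, the classical bound for the excess risk is $\sqrt{\nu D/N}+D/N$ \citep{bbl:05}. Theorem \ref{erm} gives this bound with $N=\min(n^2,n/\nu)$.

The next theorem shows that all three terms are necessary. We call an estimator rank-based if it uses the labels only through the signs of $Y_i-Y_j$. It may return any ranking rule. All the estimators above are rank-based.

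\begin{theorem}
\label{lower}
There are absolute constants $c$ and $K$ with the following property. Let $2\le s\le m/4$, $n\ge s\log m$ and $\nu\in[0,1]$. For every rank-based estimator $\hat f$ there are a distribution and an oracle, satisfying Assumptions 1 and 2 and $Q(\ths)\le\nu$, such that
$$\Ex Q(\hat f)-Q(\ths)\ge c\,\frac{s\log(em/s)}{n^2}+\frac c{\log n}\left(\nu\sqrt{\frac sn}+\frac{\sqrt{\nu s}}n\right).$$
For $\nu=0$ one can take $X$ uniform on $[-1,1]^m$. If $\hat f$ uses the labels only through the signs of $Y_{2i-1}-Y_{2i}$, then $n^2$ in the first term can be replaced by $n$.
\end{theorem}

Thus the remainder in \eqref{informal} is optimal up to a constant when, say, $s\le\sqrt m$, and \eqref{rate} is the minimax rate up to logarithms. The theorem also separates the two averages in \eqref{two}: using the second one loses a factor of $n$.

Finally, the running time in Theorem \ref{scheme} cannot be polynomial in $1/\mu$.

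\begin{theorem}
\label{hard}
Suppose that the Learning with Errors problem is sub-exponentially hard in the sense of \citet[Assumption 2.3]{dkr:23}, and let $a,a'>0$. No rule that can be computed and evaluated in time polynomial in $m$ and $n$ satisfies
$$Q(\hat f)\le\left(1+\frac1{\log m}\right)\min_{\theta\in\Theta_m}Q(\theta)+\frac{m^a}{n^{a'}}$$
with probability $2/3$ for all $m,n$, for $X\sim N(0,I_m)$ and for all distributions of the labels.
\end{theorem}

\section{Discussion on assumptions}
\label{discussion}

\subsection{On Assumptions 1 and 2}

Suppose that every two-dimensional orthogonal projection of $X$ has a density bounded by $K_0e^{-|x|_2/K_0}$. Then both assumptions hold for every unit vector $\ths$, with $K$ depending only on $K_0$. Assumption 1 follows by integration. For Assumption 2, note that for every function $h$
$$\Pro\left(|v^\top X-h(T)|\le t,\ |T|\le R\right)\le4K_0Rt,$$
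and take $R$ large and $t$ small. So in this case the oracle can be the best rule in $\Theta_s$.

This covers all centred log-concave distributions whose covariance eigenvalues are bounded away from zero and infinity \citep{klt:09}. It also covers mixtures of their bounded shifts.

The conditions are weaker than those of margin-based classification in two ways. First, no lower bound on the density is needed, because close pairs exist by the Cauchy--Schwarz inequality wherever the scores lie. Second, the predictors may be discrete. For example, $X$ may consist of independent random signs and one independent standard normal coordinate whose coefficient in $\ths$ is bounded away from zero.

\subsection{On the noise level}

The noise level can be much smaller than $Q(\ths)$. Suppose that for some nondecreasing function $h$ we have $|h(Y)-T|\le\sigma$ outside an event of probability $\kappa/(8K)$. This event may depend on $X$, and the labels on it are arbitrary.

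If the oracle errs on a pair, then either $|T-T'|\le2\sigma$ or one of the two objects lies in the exceptional event. The left-hand side of \eqref{noise} is therefore at most $4K\sigma+\kappa\delta/2$, and
$$\Delta\le8K\sigma/\kappa .$$
For $\sigma=0$, Theorem \ref{main} has leading constant one and a remainder of order $n^{-2}$, although a fixed fraction of the labels is arbitrary and $Q(\ths)$ need not tend to zero.

The source of the rate can be described in the terms of \citet{rej:15}. We prove in Appendix \ref{detar} that for unit vectors
\begin{equation}
\label{margin}
Q(\theta)-Q(\ths)\ge c\,|\theta-\ths|_2\qquad\text{whenever }|\theta-\ths|_2>\Delta.
\end{equation}
So a linear margin condition holds automatically above the noise level.

At distance $\delta$ from the oracle, the relevant kernels have $\mathbb L^2$-pseudonorm of order $\sqrt\delta$ but conditional pseudonorm of order only $\delta$. Comparison with the second average in \eqref{two} gives fluctuations $\sqrt{D\delta/n}$, which equal $\delta$ at $\delta=D/n$. Hoeffding's decomposition gives $\delta\sqrt{D/n}+\sqrt{D\delta}/n$. The first term is absorbed by \eqref{margin}, and the second equals $\delta$ at $\delta=D/n^2$. The degenerate part, which is usually negligible, thus determines the remainder.

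\section{Conclusions}
\label{conclusions}

We have proved oracle inequalities for the probability of incorrect ranking that hold for arbitrary labels, are attained in polynomial time and have a remainder of order $n^{-2}$. We have also found the minimax excess risk of rank-based estimators, up to logarithms, at every level of the oracle risk.

The results have limits. They improve on known bounds when $\Delta$ is small. For binary or very noisy labels $\Delta$ is of constant order, and Theorem \ref{erm} gives only the usual rate $n^{-1/2}$. We have not optimized the logarithms or the constant $\kappa$. The rule in Theorem \ref{scheme} need not be transitive, and we do not know whether a linear rule with the same guarantee can be found in polynomial time.

\section*{Appendix}

The following three sections contain the proofs. We make the usual measurability assumptions on suprema.

\appendix

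\section{Stochastic arguments}
\label{stochar}

In this section $C$ is an absolute constant and $\varepsilon_i,\varepsilon_j'$ are independent Rademacher variables. Put
$$\omega_n(\delta)=\frac{\delta}{\sqrt n}+\frac{\sqrt\delta}{n},$$
and note that $\omega_n(t\delta)\le t\,\omega_n(\delta)$ for $t\ge1$.

\begin{theorem}
\label{uproc}
Let $n\ge2$ and let $B$ be a symmetric set of pairs whose sections $B_z=\{z':(z,z')\in B\}$ satisfy $P(B_z)\le\delta$ for all $z$. Let $\mG$ be a uniformly bounded family of symmetric kernels that vanish outside $B$. Suppose that for all $N$ and all $e_1,\ldots,e_N\in B$
\begin{equation}
\label{rad}
\Ex\sup_{g\in\mG}\Big|\sum_{i=1}^N\varepsilon_ig(e_i)\Big|\le\sqrt{DN}.
\end{equation}
Then $U=\sup_{g\in\mG}|U_n(g)-\Ex g|$ has the following properties.

{\rm(a)} $\Ex U\le C\sqrt D\,\omega_n(\delta)$.

{\rm(b)} If $\delta\ge n^{-2}$, then $U\le C\sqrt D\,\omega_n(\delta)\log^2n$ with probability at least $1-n^{-3}$.
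\end{theorem}

\begin{proof}
For $r\ge1$ let $\|\cdot\|_r$ denote the $\mathbb L^r$-norm of the supremum over $\mG$ of the absolute value. By Kahane's inequality \citep[Chapter 4]{ledtal:91}, condition \eqref{rad} implies
\begin{equation}
\label{radr}
\Big\|\sum_{i=1}^N\varepsilon_ig(e_i)\Big\|_r\le C\sqrt{rDN}.
\end{equation}
Let $g_1(z)=\Ex g(z,Z')$ and $g_2(z,z')=g(z,z')-g_1(z)-g_1(z')+\Ex g$. Then
$$U_n(g)-\Ex g=\frac2n\sum_{i=1}^n[g_1(Z_i)-\Ex g]+U_n(g_2).$$

We start with the linear part. Given the sample, draw $Z_i''$ independently from $P$ conditioned on $B_{Z_i}$, omitting the indices with $P(B_{Z_i})=0$. Then $g_1(Z_i)=P(B_{Z_i})\,\Ex[g(Z_i,Z_i'')\mid Z_i]$. We apply symmetrization, Jensen's inequality, the contraction principle for the scalars $P(B_{Z_i})\le\delta$, and \eqref{radr}. This gives
\begin{equation}
\label{linear}
\Big\|\sum_i[g_1(Z_i)-\Ex g]\Big\|_r\le2\delta\,\Big\|\sum_i\varepsilon_ig(Z_i,Z_i'')\Big\|_r\le C\delta\sqrt{rDn}.
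\end{equation}

For the degenerate part let $(Z_j')$ be an independent copy of the sample. The decoupling inequality \citep[Theorem 3.1.1]{pg:99}, followed by symmetrization in each of the two samples, gives
$$\Big\|\sum_{i\ne j}g_2(Z_i,Z_j)\Big\|_r\le C\Big\|\sum_{i\ne j}g_2(Z_i,Z_j')\Big\|_r\le4C\Big\|\sum_{i\ne j}\varepsilon_i\varepsilon_j'\,g(Z_i,Z_j')\Big\|_r .$$

Fix both samples and consider the bipartite graph whose edges are the pairs $(i,j)$ with $i\ne j$ and $(Z_i,Z_j')\in B$. Go through the edges in a fixed order, and give each edge $e$ the smallest colour $k(e)\in\{1,2,\ldots\}$ not yet used on an adjacent edge. Let $N_k$ be the number of edges of colour $k$.

Edges of one colour have no common vertices, so their signs $\varepsilon_i\varepsilon_j'$ are independent Rademacher variables. We may therefore apply \eqref{radr} to each colour, and obtain
\begin{equation}
\label{degenerate}
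\|U_n(g_2)\|_r\le\frac{C\sqrt{rD}}{n^2}\,(\Ex\Gamma^r)^{1/r},\qquad\Gamma=\sum_k\sqrt{N_k}.
\end{equation}

To prove (a), put $\lambda=1+n\delta$. By the Cauchy--Schwarz inequality,
$$\Gamma^2\le\sum_{k\ge1}\frac1{(\lambda+k)^2}\;\sum_{k\ge1}(\lambda+k)^2N_k\le\frac1\lambda\sum_e(\lambda+k(e))^2.$$
The number $k(e)-1$ is at most the number of edges adjacent to $e=(i,j)$. Given $Z_i$ and $Z_j'$, the latter is a sum of at most $2n$ independent indicators with means at most $\delta$. Hence the conditional expectation of $(\lambda+k(e))^2$ is at most $C\lambda^2$. Each pair is an edge with probability at most $\delta$, so $\Ex\Gamma^2\le C\lambda n^2\delta$. Now (a) follows from \eqref{linear} and \eqref{degenerate} with $r=1$.

To prove (b), take $r=3\log n$. We have $\Gamma\le2d\sqrt J$, where $d$ is the maximal degree and $J\le n$ is the size of a largest matching. Each of the $2n$ degrees is conditionally binomial with mean at most $n\delta$, so $(\Ex d^{2r})^{1/(2r)}\le C(n\delta+r)$. Disjoint edges appear independently, so $\Pro(J\ge k)\le(n^2\delta)^k/k!$ and hence $(\Ex J^r)^{1/r}\le C(n^2\delta+r)$. Since $n^2\delta\ge1$, we obtain
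$$(\Ex\Gamma^r)^{1/r}\le C(n\delta+r)\sqrt{\min(n,\,n^2\delta+r)}\le Cr^{3/2}n^2\omega_n(\delta).$$
Thus $(\Ex U^r)^{1/r}\le Cr^2\sqrt D\,\omega_n(\delta)$, and Markov's inequality finishes the proof.
\end{proof}

Condition \eqref{rad} concerns ordinary Rademacher sums, so the usual contraction principle applies to it. We use two standard cases \citep[Section 3]{bbl:05}.

\begin{itemize}
\item[(R1)] Let $\Psi(e)\in\R^q$ satisfy $|\Psi|_\infty\le H$ on $B$, and let the functions $\phi_e$ be $1$-Lipschitz with $\phi_e(0)=0$. The kernels $\ind_B(e)\,\phi_e(v^\top\Psi(e))$ with $|v|_1\le\Lambda$ satisfy \eqref{rad} with $D=8\Lambda^2H^2\log(2q)$.
\item[(R2)] The kernels $\ind_B\,S\sign(\theta^\top W)$ with $\theta\in\Theta_s$ satisfy \eqref{rad} with $D=Cs\log m$. Indeed, sparse halfspaces cut at most $\binom ms(eN/s)^s$ subsets out of $N\ge s$ points, so their VC dimension is at most $Cs\log m$.
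\end{itemize}

\section{Geometric arguments and upper bounds}
\label{detar}

Let $\Dis(\theta)=\{(\theta^\top W)(\thsT W)\le0\}$. Outside this event the rules $\theta$ and $\ths$ agree. On it we have
\begin{equation}
\label{dis}
|\thsT W|\le|(\theta-\ths)^\top W|.
\end{equation}

\begin{lemma}
\label{geom}
Let $\delta>0$, $|\theta-\ths|_2\le\delta$, $|u|_2\le1$, $M\ge1$ and $R\ge0$. The following bounds hold with constants $C$ and $c_0\le1$ that depend only on $K$.

{\rm(a)} $\Pro(|\theta^\top(x-X')|\le M\delta)\le CM\delta$ for every $x$, and
$$\Ex\,\ind(|\theta^\top W|\le M\delta)\,e^{|u^\top W|/(2K)}\le CM\delta.$$

{\rm(b)} $\Pro\left(|\thsT W|\le\delta|u^\top W|,\ |u^\top W|\ge R\right)\le C\delta e^{-R/(4K)}$.

{\rm(c)} If $|\theta'-\ths|_2\le2\delta$, then $\Pro\left(\Dis(\theta')\setminus B(\theta,\delta)\right)\le C\delta/M$.

{\rm(d)} If $|\theta'|_2=1$, then $c_0|\theta'-\ths|_2\le\Pro(\Dis(\theta'))\le C|\theta'-\ths|_2$.
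\end{lemma}

\begin{proof}
Write $\theta=\ths+\delta v$ and let $I$ be an interval with $|I|\ge\delta$. If $\theta^\top X\in I$ and $j\le|v^\top X|<j+1$, then $T$ lies in a fixed interval of length at most $(2j+3)|I|$. Assumption 1 and the Cauchy--Schwarz inequality give
$$\Ex\,\ind(\theta^\top X\in I)\,e^{|u^\top X|/(2K)}\le\sum_{j\ge0}e^{-j/(2K)}K(2j+3)|I|\le C|I|.$$
This proves the first claim in (a). The second follows by conditioning on $X'$.

For (b), split the event according to $j\le|u^\top W|<j+1$ and apply (a) with $\theta=\ths$ and $M=j+1$. The result is at most $C\delta\sum_{j\ge\lfloor R\rfloor}(j+1)e^{-j/(2K)}$.

For (c), write $\theta'=\ths+2\delta u$ and put $\zeta=\max(|u^\top W|,|v^\top W|)$. If $\Dis(\theta')$ occurs and $|\theta^\top W|>M\delta$, then \eqref{dis} gives $|\thsT W|\le2\delta\zeta$ and $\zeta>M/3$. By (b) this has probability at most $C\delta e^{-M/(12K)}$. Moreover, by (a) and Markov's inequality,
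$$\Pro\left(|\theta^\top W|\le M\delta,\ |W|_\infty>M^2b\right)\le CM\delta\;\Pro\left(|X|_\infty>M^2b/2\right)\le C\delta/M .$$

The upper bound in (d) follows from \eqref{dis} and (b) with $R=0$. For the lower bound, write $\theta'=\ths\cos\varphi+w\sin\varphi$, where $\varphi\in[0,\pi]$ and $w$ is a unit vector orthogonal to $\ths$. Let $\xi=w^\top X$, and let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $T$.

The variable $\xi-\tilde\xi$ is symmetric, its variance is at least $2/K$ and its fourth moment is bounded. By the Paley--Zygmund inequality and Assumption 1, there are constants $c_1\le1\le R_1$ such that
$$\Pro\left(\xi-\tilde\xi\ge2c_1,\ |\tilde\xi|\le R_1,\ |T|\le R_1\right)\ge c.$$
On this event $\tilde\xi\le a$ and $\xi\ge a+c_1$ for one of boundedly many multiples $a$ of $c_1$. So for some $a$ the function
$$p(t)=\ind(|t|\le R_1)\;\Pro(\xi\le a\mid T=t)\;\Pro(\xi\ge a+c_1\mid T=t)$$
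satisfies $\Ex p(T)\ge c$.

Given $T$ and $T'$, the event $\{\sign(T-T')\,w^\top W\le-c_1\}$ has probability at least $p(T)p(T')$. For $\rho\in(0,1]$, divide $[-R_1,R_1]$ into at most $3R_1/\rho$ intervals $I_j$ of length at most $\rho$. The Cauchy--Schwarz inequality gives
$$\Pro\left(|T-T'|\le\rho,\ \sign(T-T')\,w^\top W\le-c_1\right)\ge\sum_j\left[\Ex\,p(T)\ind(T\in I_j)\right]^2\ge c\rho .$$
This event is contained in $\Dis(\theta')$ if we take $\rho=c_1\sin\varphi$ for $0<\varphi\le\pi/2$, and $\rho=1$ for $\varphi>\pi/2$. In both cases $\rho\ge c|\theta'-\ths|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\epsilon=c_0/60$ and $\tau=\epsilon/(4K)$. Fix $M$ so that the bound in Lemma \ref{geom}(c) is at most $\epsilon\delta$.

Consider a step with $\delta=\delta_l>\Delta$ and $|\theta_l-\ths|_2\le\delta$, and condition on $\theta_l$. Write $B=B(\theta_l,\delta)$ and $\ths=\theta_l+\delta v$. Since $v$ has at most $2s$ nonzero coordinates, the oracle satisfies both constraints. Let $H(\theta)$ be the expectation of \eqref{hinge}.

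We first show that $H(\ths)$ is small. On $B$ we have $|\thsT W|\le\delta(M+|v^\top W|)$. Using \eqref{noise} and Lemma \ref{geom}(a), with $R=\kappa^{-1/2}$, we get
$$\Pro(B\cap\Err)\le\kappa(M+R)\delta+C\delta e^{-R/(2K)}\le C\sqrt\kappa\,\delta .$$
The Cauchy--Schwarz inequality and Lemma \ref{geom}(a) then give
$$H(\ths)\le\Pro(|\thsT W|\le\tau\delta)+\Ex\,\ind_{B\cap\Err}\left(1+\frac{M+|v^\top W|}{\tau}\right)\le\frac{\epsilon\delta}2+C\kappa^{1/4}\delta .$$
We take $\kappa$ so small that $H(\ths)\le\epsilon\delta$.

The sections of $B$ have probability at most $C\delta$. Subtract from \eqref{hinge} its value at $\theta_l$. By (R1), the resulting kernels satisfy \eqref{rad} with $CD$ in place of $D$. By the choice of $n_l$,
$$\sqrt D\,\omega_{n_l}(\delta)\le\left(C_1^{-1/2}+C_1^{-1}\right)\delta .$$
For large $C_1$, Theorem \ref{uproc}(a) and Markov's inequality show that with probability at least $3/4$ the uniform deviation of these kernels is at most $\epsilon\delta/2$.

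On this event, any $\theta'$ that solves the convex problem up to $\epsilon\delta$ satisfies $H(\theta')\le3\epsilon\delta$. Such a point can be found in polynomial time. On $B\cap\Dis(\theta')$ at least one of the hinge losses of $\theta'$ and $\ths$ is not less than one. Hence
$$\Pro(\Dis(\theta'))\le H(\theta')+H(\ths)+\epsilon\delta\le5\epsilon\delta .$$
In particular $\theta'\ne0$, and by Lemma \ref{geom}(d) the vector $\theta'/|\theta'|_2$ is within $\delta/12$ of $\ths$. The candidate is a nearest point of $\Theta_s$ to this vector, so it is within $\delta/6$ of $\ths$.

The second step is the usual median device \citep{hs:16}. By Hoeffding's inequality, more than half of the candidates are within $\delta/6$ of $\ths$, except with probability $e^{-k_l/8}\le\beta(L-l+2)^{-2}$. In that case the selected ball has radius at most $\delta/3$ and contains one of these candidates. Thus $|\theta_{l+1}-\ths|_2\le\delta/2=\delta_{l+1}$.

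Let $j$ be the first index with $\delta_j\le\Delta$, or $L+1$ if that is smaller. Since $|\theta_0-\ths|_2=\delta_0$, induction gives $|\theta_j-\ths|_2\le\delta_j$ with probability at least $1-\beta$.

It remains to control the later steps. For $l\ge1$ we have $\theta_l\in\Theta_s$, so every candidate is within $2\delta_l$ of $\theta_l$, whatever the data are. The steps from $j$ on therefore move the estimator by at most $4\delta_j$, and
$$|\hth-\ths|_2\le5\delta_j\le5\max(\Delta,2^{-L-1}).$$
For $j=0$ this inequality is trivial.

The number of observations used is
$$\sum_{l=0}^Lk_ln_l\le C_2D(L+1)\log\frac{L+2}\beta+C_2\sqrt{D2^L}\,\log\frac2\beta .$$
Let $L$ be the largest integer for which the second term is at most $n/2$. Then $0\le L\le C\log n$, and the first term is at most $n/2$ by the condition on $n$. Moreover $2^{-L-1}\le CD\log^2(2/\beta)/n^2$. This proves the first inequality. The second follows from $Q(\hth)-Q(\ths)\le\Pro(\Dis(\hth))$ and Lemma \ref{geom}(d).
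\end{proof}

\begin{proof}[Proof of Theorem \ref{scheme}]
Constants may now depend on $\mu$. Divide the sample into three parts of nearly equal size. From the first part compute $\hth$ as in Theorem \ref{main}, with $\beta=n^{-3}$ and $b=1+K\log(Km)$, and condition on it. Put $\epsilon=\mu/70$. For the rest of the proof, take $M$ so large that the bound in Lemma \ref{geom}(c) is at most $\epsilon\delta$, and write $B_\delta=B(\hth,\delta)$.

We first approximate the oracle by a polynomial. Let $\delta\ge|\hth-\ths|_2$. The measure
$$A\mapsto\delta^{-1}\,\Pro\left(B_\delta,\ \thsT W/\delta\in A\right)$$
has density at most $K$. By Lemma \ref{geom}(a), its integral of $e^{|t|/(2K)}$ is at most $C$.

We use the solution of Bernstein's approximation problem \citep{lub:07}: for every bounded continuous $h$ and all $a,\eta>0$, there is a polynomial $p$ with $|p(t)-h(t)|\le\eta e^{a|t|}$ on $\R$. Apply it with $a=1/(2K)$ to an odd piecewise linear $h$ that equals $\sign t$ outside a short interval, and take the odd part of $p$. We obtain an odd polynomial $p$ of degree $k_0$, depending only on $K$ and $\mu$, such that
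\begin{equation}
\label{approx}
\Ex\,\ind_{B_\delta}\left|p(\thsT W/\delta)-\sign(\thsT W)\right|\le\epsilon\delta .
\end{equation}

Take as base functions the monomials of odd degree at most $k_0$ in $\hth^\top W/\delta$ and the coordinates of $W$. There are at most $(m+2)^{k_0}$ of them, and on $B_\delta$ they are bounded by $(M^2b)^{k_0}$. We have $\thsT W/\delta=\hth^\top W/\delta+v^\top W$ with $|v|_1\le\sqrt{2s}$. So the polynomial in \eqref{approx} is a combination of base functions whose coefficients have $l_1$-norm at most $\Lambda=C(1+\sqrt{2s})^{k_0}$.

Put $k=2k_0+5$, and let $\delta$ run through the powers of two in $[C_3D/n^2,2]$. For each $\delta$, use the second part of the sample to minimize, up to $\epsilon\delta$, the $U$-statistic with the kernel $\ind_{B_\delta}(1-SF)_+$. Here $F$ ranges over the combinations of base functions with $l_1$-norm at most $\Lambda$. Call the result $F_\delta$. For a large constant $q$ and $t\in\{1/q,2/q,\ldots,1\}$ define
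$$f_{\delta,t}=F_\delta\,\ind(|F_\delta|>t)\ \text{ on }B_\delta,\qquad f_{\delta,t}=\hth^\top W\ \text{ outside }B_\delta .$$

Let $\delta_*$ be the smallest of our scales that is not less than $|\hth-\ths|_2$. By Theorem \ref{main}, $\delta_*\le10\Delta+CD/n^2$ with probability at least $1-n^{-3}$.

For $\delta=\delta_*$, apply (R1) and Theorem \ref{uproc}(b) to the kernels with their value at $F=0$ subtracted. The uniform deviation is at most $C\sqrt D\,\omega_n(\delta)$. This is at most $\epsilon\delta/2$ when $C_3$ and $n/D$ are large. With \eqref{approx} we get
$$\Ex\,\ind_{B_\delta}(1-SF_\delta)_+\le2\,\Pro(B_\delta\cap\Err)+3\epsilon\delta .$$

On $B_\delta$, the average of $\sign f_{\delta,t}$ over $t$ is within $1/q$ of $F_\delta$ truncated to $[-1,1]$. Also $\Pro(B_\delta)\le C\delta$. So for large $q$ and some $t$, the part of the risk of $f_{\delta,t}$ coming from $B_\delta$ is at most $\Pro(B_\delta\cap\Err)+3\epsilon\delta$. By Lemma \ref{geom}(c), the remaining part is at most $\Pro(\Err\setminus B_\delta)+\epsilon\delta$. Therefore
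\begin{equation}
\label{good}
\min_tQ(f_{\delta_*,t})\le Q(\ths)+4\epsilon\delta_* .
\end{equation}

Finally we select a rule. On the third part of the sample, estimate $G_{\delta,t}=Q(f_{\delta,t})-Q(\hth)$ by its $U$-statistic $\hat G_{\delta,t}$. The kernel is bounded by one and vanishes outside $B_\delta$, whose sections have probability at most $C\max(\delta,\delta_*)$. Theorem \ref{uproc}(b) for a single kernel gives
$$|\hat G_{\delta,t}-G_{\delta,t}|\le\epsilon\max(\delta,\delta_*)$$
for each of the at most $C\log n$ pairs $(\delta,t)$. Let $\hat f$ be the rule that minimizes $\hat G_{\delta,t}+\epsilon\delta$. Then
$$Q(\hat f)-Q(\hth)\le\min_{\delta,t}\,(\hat G_{\delta,t}+\epsilon\delta)+\epsilon\delta_*\le\min_tG_{\delta_*,t}+3\epsilon\delta_* .$$
By \eqref{good}, $Q(\hat f)\le Q(\ths)+7\epsilon\delta_*\le Q(\ths)+\mu\Delta+CD/n^2$. The exceptional events have total probability at most $Cn^{-3}\log n\le n^{-2}$.
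\end{proof}

\begin{proof}[Proof of Theorem \ref{erm}]
Let $g_\theta=\frac12S\,[\sign(\thsT W)-\sign(\theta^\top W)]$, so that $\Ex g_\theta=Q(\theta)-Q(\ths)$.

We first prove \eqref{margin}. The kernel $g_\theta$ is bounded by one, vanishes outside $\Dis(\theta)$, and is almost surely at least $1/2$ on $\Dis(\theta)\setminus\Err$. Let $d=|\theta-\ths|_2>\Delta$ and $R=\kappa^{-1/2}$. By \eqref{noise}, \eqref{dis} and Lemma \ref{geom}(b),
$$\Pro(\Dis(\theta)\cap\Err)\le\kappa Rd+Cde^{-R/(4K)}\le C\sqrt\kappa\,d .$$
Lemma \ref{geom}(d) gives $\Ex g_\theta\ge c_0d/2-C\sqrt\kappa\,d$, which is at least $c_0d/4$ for small $\kappa$. This is the second and last condition on $\kappa$.

Next we show that with probability at least $1-n^{-2}$, for all powers of two $\delta\in[n^{-2},2]$,
\begin{equation}
\label{local}
\sup\left\{|U_n(g_\theta)-\Ex g_\theta|:\ \theta\in\Theta_s,\ |\theta-\ths|_2\le\delta\right\}\le C\sqrt D\,\omega_n(\delta).
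\end{equation}
Put $\ell=\log(mn)$ and now let $R=C\ell$ with a large constant. By Assumption 1, all pairs in the sample satisfy $|W|_\infty\le R$ with probability at least $1-n^{-3}$. Write $\theta=\ths+\delta v$, where $|v|_2\le1$ and $|v|_1\le\sqrt{2s}$.

Consider the part of $g_\theta$ supported on $\{|\thsT W|\le R\delta\}$. By (R2) and Theorem \ref{uproc}(b), its uniform deviation is at most
$$C\ell^2\sqrt{s\ell}\;\omega_n(CR\delta)\le C\sqrt s\,\ell^{7/2}\omega_n(\delta).$$

By Lemma \ref{geom}(b), the absolute value of the remaining part has expectation at most $\delta/n$. To bound its $U$-statistic, put $R_j=2^jR$. If $g_\theta\ne0$ and $R_j\delta<|\thsT W|\le2R_j\delta$, then $|v^\top W|>R_j$ by \eqref{dis}. On the sample this forces $2^j\le\sqrt{2s}$. So on the sample the absolute value of the remaining part is at most
$$\sum_{j\ge0:\ 2^j\le\sqrt{2s}}\ \frac2{R_j}\,\ind\left(|\thsT W|\le2R_j\delta,\ |W|_\infty\le R\right)\left(|v^\top W|-\frac{R_j}2\right)_+ .$$
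By Lemma \ref{geom}(a), each summand has expectation at most $C\delta e^{-R_j/(4K)}\le\delta/n$. By (R1) and Theorem \ref{uproc}(b), its uniform deviation is at most
$$\frac C{R_j}\,\ell^2\sqrt{sR^2\ell}\;\omega_n(CR_j\delta)\le C\sqrt s\,\ell^{7/2}\omega_n(\delta).$$
There are at most $C\ell$ summands, which gives the bound in \eqref{local}. We have used Theorem \ref{uproc}(b) at most $C\log^2n$ times, so the probability is as claimed.

Finally let $d=|\tth-\ths|_2$. Since $U_n(g_{\tth})\le0$, inequality \eqref{local} gives
$$Q(\tth)-Q(\ths)\le C\sqrt D\,\omega_n\left(\max(d,n^{-2})\right).$$
If $d>\Delta$, the left-hand side is at least $c_0d/4$. As $n\ge CD$, this implies $d\le CD/n^2$. Hence $d\le\Delta+CD/n^2$ in every case, and substituting this into the last display finishes the proof.
\end{proof}

\section{Lower bounds}
\label{lowar}

In this section all constants are absolute and $e_1,\ldots,e_m$ are the coordinate vectors. The predictors are log-concave, so Assumptions 1 and 2 hold for every oracle.

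\begin{proof}[Proof of Theorem \ref{lower}]
It is enough to obtain the two terms separately.

\emph{The first term.} Let $X$ be uniform on $[-1,1]^m$. By \citet[Lemma 4.10]{massart:07}, there is a set $\mathcal W\subset\Theta_{s-1}$ of vectors orthogonal to $e_1$, with mutual distances at least $1/\sqrt2$ and $\log|\mathcal W|\ge cs\log(em/s)$. We may assume $|\mathcal W|\ge4$, since otherwise we can use $e_2,\ldots,e_5$.

For $w\in\mathcal W$ and $\delta\le1$, let $Y=(e_1+\delta w)^\top X$ and denote the risk by $Q_w$. The oracle is the normalized vector $e_1+\delta w$, and its risk is zero. On a pair that $w$ and $w'$ order differently, the two losses of any rule add up to one. So by Lemma \ref{geom}(d),
\begin{equation}
\label{separation}
Q_w(f)+Q_{w'}(f)\ge c\delta\qquad\text{for all }f\text{ and }w\ne w'.
\end{equation}

Let $w$ be uniform on $\mathcal W$. For one pair, let $\pi$ be the conditional probability, given the predictors, that $S\ne\sign W_1$. Hoeffding's inequality gives $\Ex[\pi\mid W_1]\le2e^{-W_1^2/(4\delta^2)}$. The conditional entropy of $S$ is at most $2\,\Ex\sqrt\pi$, and by Jensen's inequality this is at most $C\delta$.

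Consequently, the predictors and the signs of $N$ prescribed pairs carry at most $CN\delta$ information about $w$. Take $\delta=cs\log(em/s)/N$ with a small $c$. By Fano's inequality, every test for $w$ errs with probability at least $1/4$. Applying this to the test that minimizes $Q_w(\hat f)$ and using \eqref{separation}, we get $\Ex Q_w(\hat f)\ge c\delta$. The choices $N=n(n-1)/2$ and $N=\lfloor n/2\rfloor$ give both claims about the first term.

\emph{The second term.} We may assume $\nu\ge s/n^2$, since otherwise the first term dominates. Then $N=\min(n,n^2\nu)\ge s$, and we have to prove the bound $c\nu\sqrt{s/N}/\log n$.

Let $X\sim N(0,I_m)$ and $h=c\nu$ with a small $c$. Assign $X$ to the cell $k=\lfloor e_1^\top X/h\rfloor$. Let $w$ be uniform on the unit sphere of the span of $e_2,\ldots,e_s$, and put $\psi_w(x)=\sign(w^\top x)$. For $\gamma\le1/4$, let $\xi\in\{-1,1\}$ satisfy $\Ex[\xi\mid X]=\gamma\psi_w(X)$, and let $V$ be independent and uniform on $(0,1)$. Define
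$$Y=k+V\ \text{ for even }k,\qquad Y=k+2\xi+V\ \text{ for odd }k.$$
Objects that are at least five cells apart are ordered as their cells. Hence $Q(e_1)\le Ch\le\nu$.

Let $\rho=\Ex[S\mid X,X']$. Call a pair near if $|k-k'|\le1$, and far otherwise. A far pair can be ordered against its cells only if both cells are odd and the two variables $\xi$ take one particular pair of values. This has probability at most $(5/8)^2<1/2$. So $\rho$ has the sign of $W_1$ on far pairs. On near pairs
$$\rho=\gamma\left[\alpha(k,k')\psi_w(X)-\alpha(k',k)\psi_w(X')\right],$$
where $\alpha(k,k\pm1)=1$ and $\alpha(k,k)=1/2$ for odd $k$, and $\alpha=0$ otherwise.

For a rule $f$ put
$$A(w,f)=\tfrac12\,\Ex\,\psi_w(X)\,\alpha(k,k')\left[\sign f(X,X')-\sign f(X',X)\right].$$
Near pairs contribute $-\gamma A(w,f)$ to $Q(f)-\frac12$. Moreover $A(w,e_1)=0$, and $e_1$ is optimal on far pairs. Therefore
\begin{equation}
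\label{anyrule}
Q(f)\ge Q(e_1)-\gamma A(w,f).
\end{equation}

The oracle is the normalized vector $e_1+\delta w$, where $\delta\le h$. Given the first coordinates of both objects, the expectation of $\psi_w(X)\sign(W_1+\delta w^\top W)$ is nonnegative, and it is at least $c$ when $|W_1|\le\delta$. Two objects lie in the same odd cell and satisfy $|W_1|\le\delta$ with probability at least $c\delta$. Hence $A(w,\ths)\ge c\delta$.

On far pairs $\ths$ and $e_1$ disagree only if $h\le|W_1|\le\delta|w^\top W|$, which has probability at most $C\delta e^{-h^2/(4\delta^2)}$. Taking $\delta=ch/\sqrt{\log(1/\gamma)}$ with a small $c$, we obtain
\begin{equation}
\label{oraclegain}
Q(\ths)\le Q(e_1)-\frac{c\gamma h}{\sqrt{\log(1/\gamma)}}.
\end{equation}
In particular $Q(\ths)\le\nu$.

Given the predictors and the variables $V_i$, the order of the labels depends only on those $\xi_i$ whose objects have another object within four cells. The expected number of such objects is at most $CN$, and each $\xi_i$ carries at most $\gamma^2$ information about $w$. So the mutual information of $w$ and $\hat f$ is at most $C\gamma^2N$.

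For fixed $f$, the function $A(\cdot,f)$ is odd and $Ch$-Lipschitz on the sphere, because $\Ex|\psi_w-\psi_{w'}|\le|w-w'|_2$. By concentration on the sphere, it is centred and subgaussian with variance factor $Ch^2/s$. The variational formula for relative entropy, used as in \citet{xr:17}, then gives
$$\Ex A(w,\hat f)\le Ch\gamma\sqrt{N/s}.$$
Combining this with \eqref{anyrule} and \eqref{oraclegain}, we get
$$\Ex\left[Q(\hat f)-Q(\ths)\right]\ge\gamma h\left(\frac c{\sqrt{\log(1/\gamma)}}-C\gamma\sqrt{\frac Ns}\right).$$
Take $\gamma=c'\sqrt{s/(N\log(eN/s))}$ with a small $c'$. The right-hand side is then at least $c\nu\sqrt{s/N}/\log(eN/s)$. The bound holds on average over $w$, and hence for some $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
We use \citet[Proposition 2.4]{dkr:23}, with their parameter $k$ of order $\sqrt{\log m}$. After rescaling it states the following. There is $\Omega\asymp(\log m)^{3/4}$ such that no polynomial-time algorithm distinguishes, with constant advantage, between samples from two models with $X\sim N(0,I_m)$:
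\begin{itemize}
\item[(i)] $Y$ is uniform on $[0,1)$ and independent of $X$;
\item[(ii)] $Y=\Omega w^\top X+\eta \bmod 1$, where $w$ is drawn once, uniformly from the unit sphere, and $\eta\sim N(0,1)$ is independent noise.
\end{itemize}
In model (i) every rule has risk $1/2$. We show that $Q(w)\le1/2-c/\Omega$ in model (ii).

Let $\sigma(y)=1-2(y\bmod1)$, which has the Fourier series $\sum_{j\ge1}\frac2{\pi j}\sin(2\pi jy)$. Then $S=\sigma(Y-Y')-\sigma(Y)+\sigma(Y')$. With $\xi=w^\top X$ we have
\begin{align*}
\Ex[\sigma(Y-Y')\mid\xi,\xi']&=\sum_{j\ge1}\frac2{\pi j}\,e^{-4\pi^2j^2}\sin\left(2\pi j\Omega(\xi-\xi')\right),\\
\Ex[\sigma(Y)\mid\xi]&=\sum_{j\ge1}\frac2{\pi j}\,e^{-2\pi^2j^2}\sin(2\pi j\Omega\xi).
\end{align*}
Two integrations by parts give, as $t\to\infty$,
$$\Ex\sin(t|\xi-\xi'|)=\frac1{\sqrt\pi\,t}+O(t^{-2}),\qquad\Ex\sin(t\xi)\sign(\xi-\xi')=O(t^{-2}).$$
Hence $\Ex\,S\sign(\xi-\xi')\ge c/\Omega$ for large $m$, as claimed.

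Suppose that a rule as in the theorem exists. Take $n$ polynomial in $m$ with $m^an^{-a'}\le1/m$. Since $1/\log m=o(1/\Omega)$, in model (ii) the rule has risk at most $1/2-c/\Omega$ with probability $2/3$. Estimating its risk on $m$ further independent pairs distinguishes the two models in polynomial time, which is a contradiction.
\end{proof}

\end{document}
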